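# Joint Block Sparse Signal Recovery under Root Mean Square Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the recovery of the common support of $K$-block sparse signals that are observed through different sensing matrices. An existing guarantee for this generalized multiple measurement vector (GMMV) model averages the mutual incoherences of the matrices. We instead take the root mean square (RMS) over the matrices for each pair of blocks, and then maximize over the pairs. The resulting parameter $\kappa$ can be arbitrarily small even when every matrix has incoherence one. Without noise, a deterministic pursuit recovers the support if $(2K-1)\kappa<1$, where the mean is weighted by the signal amplitudes. A randomized pursuit recovers the support of every set of signals with identical supports, in expected polynomial time, if $4K\kappa<1$, where the mean does not involve the signals. Both algorithms take the sparsity as input, and both guarantees extend to bounded noise. The first constant is optimal, and no power mean of order in $[1,2)$ can replace the RMS. We also show that the existing guarantee is false for the algorithm for which it was stated. For identical noiseless signals with block length $L$, that algorithm's worst-case threshold on the average incoherence is $(4+o(1))/(LK^{3/2})$.

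**Keywords**—block sparsity, generalized multiple measurement vectors, mutual incoherence, greedy algorithms, randomized algorithms

## I. INTRODUCTION

Mutual incoherence gives recovery conditions that can be checked directly on a sensing matrix. Orthogonal matching pursuit (OMP) finds every $K$-sparse vector when the incoherence $\mu$ satisfies $(2K-1)\mu<1$ [2]. With noise of norm at most $\lambda$, it finds the support if the non-zero magnitudes also exceed $2\lambda/(1-(2K-1)\mu)$ [3]. The bound on $\mu$ cannot be relaxed [4]. Analogous conditions hold for block sparse signals [5], [6].

In the GMMV model, several signals with a common support are each observed through their own matrix. Heckel and Bölcskei [7] showed that, for random signals, conditions averaged over the matrices give recovery with high probability. Their guarantee for arbitrary signals is governed by the worst matrix. Rajamohan, Joshi and Kannu [1] extended subspace correlation pursuit (SCP) to block sparse GMMV signals. Their main theorem states a deterministic guarantee in terms of an average of the incoherences of the matrices. Such an average is never below the smallest incoherence, so the guarantee says nothing unless some matrix is incoherent on its own.

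This paper gives guarantees for deterministic signals that do not need any single matrix to be incoherent. Theorem 1 shows that a weighted pursuit succeeds whenever the condition of [1] holds, even with the factor $\sqrt L$ removed from its noise term, and also under an RMS condition. Theorem 2 removes the dependence on the amplitudes in the noiseless case, at the price of randomization and a factor of about two in $K$. The algorithm of [1] has to be changed: Theorem 3 gives a counterexample to its guarantee and finds its true asymptotic threshold. Theorem 4 shows that, among bounds on the distribution of each pairwise incoherence, the RMS determines the recoverable sparsity up to an absolute constant.

Several ingredients have precedents. An RMS over the matrices, of a support-dependent quantity, appears in the probabilistic analysis of [7]. For blocks of length one and uniform weights, $\kappa$ is the largest normalized affinity [8] between blocks of the concatenated model. Fixed weights on the measurement vectors were used in [9], and random selection of atoms in [10]. The balance between correct and wrong selections in the proof of Theorem 2 is suggested by [11], and the random walk with restarts follows the satisfiability algorithms of [12], [13].

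*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, $(\cdot)^*$ the conjugate transpose, and $(t)_+=\max\{t,0\}$. A *weight vector* $p$ is a probability vector on $\{1,\dots,M\}$, and $\mathbb E_pX=\sum_m p_mX^{(m)}$.

## II. SYSTEM MODEL AND PROBLEM STATEMENT

We use the model of [1], over the complex numbers:
$$y^{(m)}=A^{(m)}x^{(m)}+w^{(m)},\qquad \|w^{(m)}\|\le\lambda,\qquad m=1,\dots,M.\tag{1}$$
The matrix $A^{(m)}$ has $C$ blocks $A_i^{(m)}$ of size $N\times L$, each with linearly independent unit norm columns. The block $x_i^{(m)}\in\mathbb C^L$ is non-zero exactly when $i\in\mathcal S$, and such indices are called *active*. The task is to find $\mathcal S$.

Let $U_i^{(m)}$ be an orthonormal basis of the column space of $A_i^{(m)}$, and put
$$a_k^{(m)}=\|A_k^{(m)}x_k^{(m)}\|,\qquad \mu_{ij}^{(m)}=\|U_i^{(m)*}U_j^{(m)}\|.$$
The mutual subspace incoherence of $A^{(m)}$ is $\mu^{(m)}=\max_{i\ne j}\mu_{ij}^{(m)}$. Its mutual incoherence $\gamma^{(m)}$ is the largest absolute inner product of two of its columns.

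For an index set $\mathcal T$, let $U_{\mathcal T}^{(m)}$ be the concatenation of the $U_i^{(m)}$ with $i\in\mathcal T$, and let $P_{\mathcal T}^{(m)}$ be the orthogonal projector onto its range. The residual is $r_{\mathcal T}^{(m)}=(I-P_{\mathcal T}^{(m)})y^{(m)}$.

After clearing denominators, the condition of [1, Theorem 1], in the form derived in its proof, reads
$$\sum_m\bigl(1-(2KL-1)\gamma^{(m)}\bigr)\|x_k^{(m)}\|>2M\sqrt L\,\lambda\qquad\forall k\in\mathcal S.\tag{2}$$
The companion condition for subspace matching pursuit (SMP) [1, Theorem 2] is
$$\sum_m\bigl(1-(2K-1)\mu^{(m)}\bigr)a_k^{(m)}>2M\lambda\qquad\forall k\in\mathcal S.\tag{3}$$

Section III presents two algorithms with their guarantees and then examines SCP. Section IV gives limits that apply to all algorithms. The theorems are proved in the Appendix.

## III. RECOVERY ALGORITHMS

### A. Weighted Subspace Pursuit

Projecting out nearly dependent blocks can turn a residual towards an inactive block. Weighted subspace pursuit (WSP) therefore discounts a measurement when its selected blocks are badly conditioned. Let $\omega_{\mathcal T}^{(m)}\in[0,1]$ be the smallest eigenvalue of $U_{\mathcal T}^{(m)*}U_{\mathcal T}^{(m)}$, with $\omega_\emptyset^{(m)}=1$. The inputs are $K=|\mathcal S|$ and a weight vector $p$.

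**Step 1.** Set $\mathcal T=\emptyset$.

**Step 2.** For $i\notin\mathcal T$, compute $\Gamma_i=\sum_m p_m\,\omega_{\mathcal T}^{(m)}\|U_i^{(m)*}r_{\mathcal T}^{(m)}\|$.

**Step 3.** Add an index with the largest $\Gamma_i$ to $\mathcal T$.

**Step 4.** If $|\mathcal T|=K$, output $\mathcal T$. Otherwise go to Step 2.

**Definition 1.** The RMS incoherence of the sensing matrices with respect to a weight vector $q$ is
$$\kappa(q)=\max_{i\ne j}\Bigl(\sum_m q_m\bigl(\mu_{ij}^{(m)}\bigr)^2\Bigr)^{1/2}.$$
We write $\kappa_*=\min_q\kappa(q)$.

A minimizing $q$ can be found by linear programming. Point masses show that $\kappa_*\le\min_m\mu^{(m)}$.

For $k\in\mathcal S$, put $\bar a_k=\mathbb E_p a_k$, and let $q^k$ be the weight vector with entries $p_ma_k^{(m)}/\bar a_k$.

**Theorem 1.** *Let $|\mathcal S|=K$. WSP recovers $\mathcal S$ from (1) if*
$$\bar a_k\bigl(1-(2K-1)\kappa(q^k)\bigr)>2\lambda\qquad\forall k\in\mathcal S.\tag{4}$$
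*If $(2K-1)\mu^{(m)}\le1$ whenever $p_m>0$, the conclusion also holds with $\kappa(q^k)$ replaced by $\sum_m q^k_m\mu^{(m)}$.*

**Proof:** See Appendix A.

**Corollary 1.** *Let $p$ be uniform on $\mathcal G=\{m:(2K-1)\mu^{(m)}<1\}$. WSP recovers $\mathcal S$ if*
$$\sum_m\bigl(1-(2K-1)\mu^{(m)}\bigr)_+\,a_k^{(m)}>2|\mathcal G|\lambda\qquad\forall k\in\mathcal S.\tag{5}$$
*Condition (5) follows from (3). It also follows from*
$$\sum_m\bigl(1-(2KL-1)\gamma^{(m)}\bigr)_+\|x_k^{(m)}\|>2M\lambda\qquad\forall k\in\mathcal S,\tag{6}$$
*and hence from (2).*

**Proof:** Condition (5) forces $\mathcal G\neq\emptyset$ and is the second case of Theorem 1. Clearly (3) implies it. For (6), fix $m$ with $(2KL-1)\gamma<1$ and put $d=1-(L-1)\gamma\in(0,1]$. We have $A_i^*A_i\succeq dI$ and $\|A_i^*A_j\|\le L\gamma$ for $i\ne j$. Thus $\mu\le L\gamma/d$ and $a_k\ge\sqrt d\,\|x_k\|$, so
$$(1-(2K-1)\mu)\,a_k\ge d^{-1/2}(1-(2KL-1)\gamma)\|x_k\|.$$
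Summing over these $m$ gives (5). ∎

When the amplitudes do not vary with $m$, every $q^k$ equals $p$. This gives the following special case.

**Corollary 2.** *Suppose $a_k^{(m)}=a_k$ for all $m$, and let $p$ attain $\kappa_*$. WSP recovers $\mathcal S$ if*
$$\bigl(1-(2K-1)\kappa_*\bigr)\min_{k\in\mathcal S}a_k>2\lambda.$$

### B. Remarks on WSP Recovery

Theorem 1 does not restrict the ratios between the amplitudes of different blocks. Its proof uses only $\mathbb E_p\|w\|\le\lambda$. For $M=L=1$, condition (4) is that of [3].

Applying the single vector guarantee of [6] to the concatenated model gives the parameter $\max_m\mu^{(m)}$. Condition (3) uses an average of the $\mu^{(m)}$, and decoding only the best measurement gives $\min_m\mu^{(m)}$. The parameter $\kappa_*$ is no larger than any of these, and the gap is unbounded.

To see this, we slice the polynomial construction of [14]. Let $M$ be prime, and index the $C=M^2$ blocks by the affine maps $\phi$ of $\mathbb Z_M$. Set $A_\phi^{(m)}=e_{\phi(m)}\otimes I_L$, where the $e_l$ are the standard basis vectors of $\mathbb C^M$. Each matrix repeats every block $M$ times. Hence $\gamma^{(m)}=\mu^{(m)}=1$, and (2) and (3) fail even for $K=1$. Two distinct affine maps agree in at most one point, so $\kappa_*\le M^{-1/2}$. Without noise, Corollary 2 then covers all $K<(1+\sqrt M)/2$.

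### C. Randomized Subspace Pursuit

Condition (4) can fail when the energy of a block is concentrated on a few measurements. Randomized subspace pursuit (RSP) handles this by normalizing each residual and tolerating wrong selections. Its inputs are a bound $K\ge|\mathcal S|$, the noise level $\lambda$ and a weight vector $p$. Call $\mathcal T$ *consistent* if $\|r_{\mathcal T}^{(m)}\|\le\lambda$ for all $m$.

**Step 1.** Start a trial with $\mathcal T=\emptyset$.

**Step 2.** If $\mathcal T$ is consistent, output $\{k\in\mathcal T:\mathcal T\setminus\{k\}\text{ is not consistent}\}$ and stop.

**Step 3.** For $i\notin\mathcal T$, with $0/0$ read as $0$, compute
$$\Gamma_i=\Bigl(\sum_m p_m\frac{\|U_i^{(m)*}r_{\mathcal T}^{(m)}\|^2}{\|r_{\mathcal T}^{(m)}\|^2}-2\kappa(p)\Bigr)_+.$$

**Step 4.** If $|\mathcal T|=2K$ or all $\Gamma_i$ vanish, go to Step 1.

**Step 5.** Draw $i$ with probability proportional to $\Gamma_i$, add it to $\mathcal T$, and go to Step 2.

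**Theorem 2.** *Let $1\le|\mathcal S|\le K$, and suppose that*
$$K\kappa(p)+\Delta<\frac14,\qquad\text{where }\ \Delta=\max_{k\in\mathcal S}\sum_m p_m\min\Bigl\{1,\frac{\lambda^2}{(a_k^{(m)})^2}\Bigr\}.\tag{7}$$
*Then RSP stops with probability one and outputs $\mathcal S$. The expected number of trials is at most $2\sqrt K$.*

**Proof:** See Appendix B.

A trial uses $O(KM)$ least squares projections and $O(KMC)$ block correlations, so the expected number of arithmetic operations is polynomial. The only randomness is that of the algorithm.

**Corollary 3.** *Let $\lambda=0$, let $p$ attain $\kappa_*$, and suppose $4K\kappa_*<1$. Then RSP recovers the support of every set of $K$-block sparse signals with identical supports, whatever their non-zero blocks are.*

### D. Subspace Correlation Pursuit

The SCP algorithm of [1] repeatedly adds to $\mathcal T$ an index maximizing $\sum_m\|A_i^{(m)*}r_{\mathcal T}^{(m)}\|$. We say that it *fails* if one of its first $|\mathcal S|$ selections is inactive. In that case no stopping rule makes it output $\mathcal S$.

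For identical noiseless signals, (2) reduces to $(2KL-1)\bar\gamma<1$, where $\bar\gamma=\frac1M\sum_m\gamma^{(m)}$. This is [1, Corollary 2]. The correct threshold is smaller by a factor of order $\sqrt K$.

**Theorem 3.** *Let $\lambda=0$ and $x^{(1)}=\dots=x^{(M)}$.*

*(a) SCP recovers every support of size at most $K$ if, for some $0<\eta\le1/2$,*
$$KL\bar\gamma\Bigl(\frac{\sqrt{K+4}}{4(1-\eta)}+\frac3\eta\Bigr)<1.\tag{8}$$

*(b) For every $L\ge1$, $M\ge2$ and even $K>4M^2$, SCP fails on an instance with $|\mathcal S|=K$ and $\bar\gamma=2/(M(KL-2))$.*

*Consequently, with $M$, $N$ and $C$ unrestricted, the infimum of $\bar\gamma$ over failing instances with $|\mathcal S|\le K$ is $(4+o(1))/(LK^{3/2})$ as $K\to\infty$, uniformly in $L$.*

**Proof:** See Appendix C.

For example, SCP fails with $L=1$, $M=5$, $K=102$ and $\bar\gamma=1/250$, although (2) admits every $K\le125$. SCP and SMP coincide for $L=1$, so this contradicts both Theorems 1 and 2 of [1]. The proof in [1] carries its estimate for the first iteration over to the projected residuals, and that step is invalid. By Corollary 1, WSP succeeds on this instance.

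## IV. LIMITS FOR ARBITRARY ALGORITHMS

The RMS retains only one number from the $M$ incoherences of a pair of blocks. We now ask whether their whole distribution would give a better guarantee.

**Definition 2.** Let $f:(0,1]\to(0,1]$ be non-increasing. The sensing matrices *obey* $f$ if, for all $i\ne j$ and all $r$, the $r$-th largest of $\mu_{ij}^{(1)},\dots,\mu_{ij}^{(M)}$ is at most $f(r/M)$.

Matrices that obey $f$ have $\kappa_*\le\|f\|_2=(\int_0^1f^2)^{1/2}$.

**Theorem 4.** *Let $\lambda=0$ and $L\ge1$.*

*(a) If $(2K-1)\kappa_*<1$, the observations determine $\mathcal S$ among all supports of size at most $K$. For every $K$, this is false for some matrices with $(2K-1)\kappa_*=1$.*

*(b) For every $f$ as above and every $K\ge2+2\sqrt3/\|f\|_2$, there are dimensions $M,N,C$, matrices obeying $f$, and two sets of signals with different supports of size $K$ that give the same observations.*

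*In both counterexamples, the amplitudes $a_k^{(m)}$ do not depend on $m$.*

**Proof:** See Appendix D.

Thus the constant $2K-1$ in Theorem 1 is optimal. For every $f$, Corollary 3 reaches the largest sparsity that $f$ can guarantee, up to an absolute constant.

Part (b) also rules out power means of order $\rho\in[1,2)$. For large $K$, put $\theta=12/(K-2)^2$, and let $f$ equal $1$ on $(0,\theta]$ and $\theta$ elsewhere. Then recovery is impossible for some matrices obeying $f$. Yet the power mean of order $\rho$ of each pair is at most $(2\theta)^{1/\rho}=o(1/K)$.

## V. CONCLUSION

Averaging over the sensing matrices before maximizing over pairs of blocks gives recovery guarantees in cases where no single matrix has one. WSP attains the optimal constant under an amplitude-weighted RMS condition and covers the conditions of [1]. RSP handles all noiseless signals with identical supports when $4K\kappa_*<1$. We have not determined whether polynomial time recovery of all such signals extends to the uniqueness limit $(2K-1)\kappa_*<1$.

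## APPENDIX

We omit the superscript $(m)$ in statements that hold for each $m$. We write $A_kx_k=U_kz_k$, so that $\|z_k\|=a_k$.

### A. Recovery Guarantee for WSP

Put $\alpha_{\mathcal V}=\|U_{\mathcal V}^*U_{\mathcal V}-I\|$, with $\alpha_\emptyset=0$. Then $\omega_{\mathcal V}\ge1-\alpha_{\mathcal V}$ and $\|U_{\mathcal V}\|^2\le1+\alpha_{\mathcal V}$. We first average a standard trace estimate.

**Lemma 1.** *If $|\mathcal V|=n\ge1$, then $\mathbb E_q\alpha_{\mathcal V}^2\le(n-1)^2\kappa(q)^2$ for every weight vector $q$.*

**Proof:** The case $n=1$ is trivial. Otherwise let $W$ have entries $\mu_{ij}$ for distinct $i,j\in\mathcal V$ and zero diagonal, and let $\varrho$ be its largest eigenvalue. For every block vector $\zeta$,
$$|\zeta^*(U_{\mathcal V}^*U_{\mathcal V}-I)\zeta|\le\sum_{i\ne j}\mu_{ij}\|\zeta_i\|\|\zeta_j\|\le\varrho\|\zeta\|^2,$$
so $\alpha_{\mathcal V}\le\varrho$. The other eigenvalues of $W$ sum to $-\varrho$, which gives $\|W\|_F^2\ge\varrho^2n/(n-1)$. Finally, $\mathbb E_q\|W\|_F^2\le n(n-1)\kappa(q)^2$. ∎

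Suppose WSP has selected $\mathcal T\subsetneq\mathcal S$. Put $\mathcal R=\mathcal S\setminus\mathcal T$, $t=|\mathcal T|$, $s=K-t$ and $\omega=\omega_{\mathcal T}$. The residual is $r=(I-P_{\mathcal T})(U_{\mathcal R}z_{\mathcal R}+w)$.

For $i\notin\mathcal T$, let $\beta_i=(\sum_{l\in\mathcal T}\mu_{il}^2)^{1/2}$, so that $\|U_{\mathcal T}^*U_i\|\le\beta_i$. Then
$$\omega\|U_i^*P_{\mathcal T}U_k\|\le\beta_i\beta_k\qquad(i,k\notin\mathcal T).$$
This is trivial if $\omega=0$ or $t=0$. Otherwise it follows from $P_{\mathcal T}=U_{\mathcal T}(U_{\mathcal T}^*U_{\mathcal T})^{-1}U_{\mathcal T}^*$.

Fix $j\notin\mathcal S$. Since $\omega\le1$, for $i\in\mathcal R$ we obtain
$$\omega\|U_i^*r\|\ge\omega a_i-\sum_{k\in\mathcal R\setminus\{i\}}\mu_{ik}a_k-\beta_i\sum_{k\in\mathcal R}\beta_ka_k-\|w\|,$$
$$\omega\|U_j^*r\|\le\sum_{k\in\mathcal R}(\mu_{jk}+\beta_j\beta_k)a_k+\|w\|.$$
Sum the first inequality over $i\in\mathcal R$, subtract $s$ times the second, and apply $\mathbb E_p$. This gives
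$$\sum_{i\in\mathcal R}\Gamma_i-s\Gamma_j\ge\sum_{k\in\mathcal R}\bigl(\bar a_k\,\mathbb E_{q^k}D_k-2\lambda\bigr),\tag{9}$$
where
$$D_k=\omega-\sum_{i\in\mathcal R\setminus\{k\}}\mu_{ik}-s\mu_{jk}-\beta_k\Bigl(\sum_{i\in\mathcal R}\beta_i+s\beta_j\Bigr).$$

Let $q$ be any weight vector for which $\kappa=\kappa(q)$ satisfies $(2K-1)\kappa\le1$. Lemma 1 and the Cauchy–Schwarz inequality give $\mathbb E_q\omega\ge1-t\kappa$ and $\mathbb E_q\beta_i\beta_k\le t\kappa^2$, as well as $\mathbb E_q\mu_{ik}\le\kappa$ for $i\ne k$. Therefore
$$\mathbb E_qD_k\ge1-t\kappa-(2s-1)\kappa-2st\kappa^2\ge1-(2K-1)\kappa.\tag{10}$$
The last step uses $2s\kappa\le1$ when $t\ge1$.

Under (4), we may take $q=q^k$ in (10), so the right side of (9) is positive. In the second case of the theorem, take $q$ to be the point mass at each $m$ with $p_m>0$. This gives $D_k^{(m)}\ge1-(2K-1)\mu^{(m)}$, and averaging with $q^k$ again makes the right side of (9) positive.

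Hence $\max_{i\in\mathcal R}\Gamma_i>\Gamma_j$ for every $j\notin\mathcal S$. The next selection is active, and Theorem 1 follows by induction. ∎

### B. Recovery Guarantee for RSP

Write $\kappa=\kappa(p)$. Consider a set $\mathcal T\not\supseteq\mathcal S$ with $|\mathcal T|\le2K$. Put
$$\mathcal R=\mathcal S\setminus\mathcal T,\quad \mathcal V=\mathcal S\cup\mathcal T,\quad s=|\mathcal R|,\quad n=|\mathcal V|,\quad \omega=\omega_{\mathcal V},\quad r=r_{\mathcal T}.$$
Fix $k\in\mathcal R$ and let $\delta=\min\{1,\lambda^2/a_k^2\}$. Then $\mathbb E_p\delta^2\le\mathbb E_p\delta\le\Delta$.

The vector $v=(I-P_{\mathcal T})U_{\mathcal R}z_{\mathcal R}$ is a combination of the blocks in $\mathcal V$ with coefficient $z_k$ on block $k$. Hence
$$\|v\|^2\ge\omega a_k^2,\qquad\|r-v\|\le\lambda.\tag{11}$$

*The stopping test.* If this $\mathcal T$ were consistent, (11) would give $\omega a_k^2\le4\lambda^2$, and so $\omega\le4\delta$, for every $m$. As $n\le3K$, Lemma 1 would then give $1-3K\kappa\le4\Delta$, contradicting (7). On the other hand, every superset of $\mathcal S$ is consistent. A set of size at most $2K$ is therefore consistent exactly when it contains $\mathcal S$, and any output of RSP equals $\mathcal S$.

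*Bounds for one measurement.* Put $c(\mathcal J)=\|U_{\mathcal J}^*r\|^2/\|r\|^2$, with $c(\mathcal J)=0$ if $r=0$. For $\mathcal J$ disjoint from $\mathcal V$, let $\beta^2=\sum_{j\in\mathcal J}\sum_{l\in\mathcal V}\mu_{jl}^2$. We claim that
$$c(\mathcal R)\ge\omega-\delta,\qquad c(\mathcal J)\le2\beta^2+(\alpha_{\mathcal V}+2\delta)(1+\alpha_{\mathcal J}).\tag{12}$$

If $r=0$, then (11) gives $\omega\le\delta$, and both bounds hold. Otherwise write $r/\|r\|=u+u'$, where $u=U_{\mathcal V}\zeta$ and $u'$ is orthogonal to the range of $U_{\mathcal V}$.

We first show that $\omega\|u'\|^2\le\delta$. This is clear if $\omega=0$ or $\delta=1$. In the remaining case $v\ne0$, and $\|u'\|$ is at most the sine of the angle between the lines spanned by $r$ and $v$. That sine is at most $\|r-v\|/\|v\|$, so the inequality follows from (11).

Since $U_{\mathcal T}^*r=0$,
$$c(\mathcal R)=\|U_{\mathcal V}^*u\|^2\ge\omega\|u\|^2=\omega-\omega\|u'\|^2\ge\omega-\delta.$$
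Next, $\omega\|\zeta\|^2\le\|u\|^2\le1$ and $\|U_{\mathcal J}^*U_{\mathcal V}\|\le\beta$. Thus
$$\omega\,c(\mathcal J)\le2\omega\|U_{\mathcal J}^*u\|^2+2\omega\|U_{\mathcal J}^*u'\|^2\le2\beta^2+2\delta(1+\alpha_{\mathcal J}).$$
Adding $(1-\omega)c(\mathcal J)\le\alpha_{\mathcal V}(1+\alpha_{\mathcal J})$ proves (12).

*One draw.* Suppose $\mathcal T$ contains at least as many active as inactive indices. Then $n+s\le2K$. By (12) and Lemma 1,
$$\sum_{i\in\mathcal R}\Gamma_i\ge\mathbb E_pc(\mathcal R)-2s\kappa\ge1-n\kappa-\Delta-2s\kappa.\tag{13}$$

Let $\mathcal J=\{j\notin\mathcal V:\Gamma_j>0\}$. By (12), Lemma 1 and the Cauchy–Schwarz inequality,
$$\mathbb E_pc(\mathcal J)\le n\kappa+2\Delta+|\mathcal J|\kappa\,\bigl(3n\kappa+2\sqrt\Delta\bigr).$$
Condition (7) gives $3n\kappa+2\sqrt\Delta\le\frac32-6\Delta+2\sqrt\Delta\le\frac53<2$. Therefore
$$\sum_{j\notin\mathcal V}\Gamma_j=\mathbb E_pc(\mathcal J)-2|\mathcal J|\kappa\le n\kappa+2\Delta.\tag{14}$$

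The bound in (13) exceeds that in (14) by $1-2(n+s)\kappa-3\Delta\ge1-4K\kappa-3\Delta>0$. So the $\Gamma_i$ do not all vanish, and the next draw is active with probability at least $1/2$.

*One trial.* Generate the draws from independent uniform variables $\xi_1,\dots,\xi_{2K}$ on $[0,1]$, assigning the left part of the interval to the active indices. Let $\mathcal E$ be the event that, in every initial segment of this sequence, at least half of the terms are below $1/2$. By the reflection principle,
$$\Pr(\mathcal E)=4^{-K}\binom{2K}{K}\ge\frac1{2\sqrt K}.$$

On $\mathcal E$, induction shows that, until $\mathcal T\supseteq\mathcal S$, at least half of $\mathcal T$ is active and every $\xi_l<1/2$ produces an active index. At least $K$ of the $\xi_l$ are below $1/2$, so $\mathcal T\supseteq\mathcal S$ after at most $2K$ draws. The trials are independent, which proves Theorem 2. ∎

### C. Recovery Threshold for SCP

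*Part (a).* Let $\mathcal T\subsetneq\mathcal S$ be the selected set, with $t=|\mathcal T|$, $\mathcal R=\mathcal S\setminus\mathcal T$ and $s=|\mathcal R|$. Let $k\in\mathcal R$ attain $b=\max_{i\in\mathcal R}\|x_i\|$, and let $j\notin\mathcal S$. For each $m$, put $\nu=KL\gamma$, $v=A_{\mathcal R}x_{\mathcal R}$ and $r=(I-P_{\mathcal T})v$. We show that
$$\|A_k^*r\|-\|A_j^*r\|\ge b\Bigl(1-\nu\Bigl(\frac{\sqrt{K+4}}{4(1-\eta)}+\frac3\eta\Bigr)\Bigr).\tag{15}$$
By (8), the sum of (15) over $m$ is positive. Indices in $\mathcal T$ score zero, so the next selection then lies in $\mathcal R$.

Distinct blocks satisfy $\|A_i^*A_l\|\le L\gamma$, and Gershgorin's theorem gives $\|A_{\mathcal I}^*A_{\mathcal I}-I\|\le|\mathcal I|L\gamma$ for every set $\mathcal I$. In particular, $\|A_k^*v\|\ge(1-\nu)b$ and $\|A_j^*v\|\le\nu b$.

First suppose $tL\gamma\le1-\eta$. For $i,l\notin\mathcal T$,
$$\|A_i^*P_{\mathcal T}A_l\|\le t(L\gamma)^2/\eta\le L\gamma/\eta,$$
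so $\|A_i^*P_{\mathcal T}v\|\le\nu b/\eta$. The left side of (15) is then at least $b(1-2\nu-2\nu/\eta)\ge b(1-3\nu/\eta)$.

Now suppose $tL\gamma>1-\eta$. With $\sigma=s/K$ and $\tau=t/K$, we have $\sigma+\tau\le1$ and $1/\nu<\tau/(1-\eta)$. Hence
$$\|A_j\|^2\|v\|^2\le\nu^2b^2K\sigma\Bigl(\frac1\nu+\frac1K\Bigr)\Bigl(\frac1\nu+\sigma\Bigr)\le\nu^2b^2\frac{K\sigma\tau+1}{(1-\eta)^2}\le\nu^2b^2\frac{K+4}{4(1-\eta)^2}.$$
As in the usual proof of Buzano's inequality, write $r=\frac12v+\frac12(I-2P_{\mathcal T})v$, where $I-2P_{\mathcal T}$ is unitary. This gives
$$\|A_j^*r\|\le\frac{\nu b}2+\nu b\,\frac{\sqrt{K+4}}{4(1-\eta)}.$$
Since $\nu>1/2$, we also have $\|A_k^*r\|\ge0\ge b(1-2\nu)$. Now (15) follows from $5/2\le3/\eta$.

*Part (b).* Let $C=K+1$, $N=CL$, $n=KL/2$, $g=1/(n-1)$ and $\epsilon=1/(Kn)$. Split $\mathcal S$ into sets $\mathcal T$ and $\mathcal R$ of size $K/2$, and let $j$ be the inactive index. The entries of $x$ equal $K/\sqrt L$ on the blocks in $\mathcal T$ and $1/\sqrt L$ on the blocks in $\mathcal R$. Take $A^{(m)}=I$ for $m\ge2$, and construct $A=A^{(1)}$ as follows.

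- The $n$ columns of $A_{\mathcal R}$ are unit vectors with pairwise inner products $g$. Then $v=A_{\mathcal R}x_{\mathcal R}$ satisfies $\|v\|^2=K$, and $\|A_k^*v\|=2$ for $k\in\mathcal R$.
- The columns of $A_j$ are orthonormal and orthogonal to those of $A_{\mathcal R}$. Let $d$ be one of them, and put $e=(v/\sqrt K+d)/\sqrt2$.
- Let $b_1,\dots,b_n$ be the unit vertices of a centered regular simplex, orthogonal to all the preceding columns. Their pairwise inner products are $-g$. The columns of $A_{\mathcal T}$ are $\sqrt{1-\epsilon^2}\,b_l+\epsilon e$.

Since $\epsilon\le g$, we have $\gamma^{(1)}=g$ and $\bar\gamma=g/M$, as required.

We have $\|y^{(1)}\|\le\sqrt K+1$, and each block of $A$ has norm at most $\sqrt2$. An index outside $\mathcal T$ therefore always scores at most $M-1+\sqrt2(\sqrt K+1)$. An unselected index in $\mathcal T$ scores at least $(M-1)K$, which is larger because $K\ge18$. So SCP selects all of $\mathcal T$ first.

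The columns of $A_{\mathcal T}$ sum to $n\epsilon e$, so their span is that of $e$ and the $b_l$. The residual of the first measurement is now
$$v-(e^*v)e=\tfrac12\bigl(v-\sqrt K\,d\bigr).$$
Each $k\in\mathcal R$ scores $1+(M-1)=M$, whereas $j$ scores $\sqrt K/2>M$. Thus SCP fails.

The matrices can be made under-determined by taking direct sums with a wide matrix of very small incoherence whose blocks are inactive. This changes $\bar\gamma$ by an arbitrarily small amount.

For the asymptotic statement, take $\eta=K^{-1/4}$ in (a). In (b), use the largest even $K'\le K$ and $M=\lceil\sqrt{K'}/2\rceil-1$. ∎

### D. Limits for Arbitrary Algorithms

It suffices to construct the counterexamples for $L=1$. For general $L$, take Kronecker products of the matrices with $I_L$ and of the signals with a fixed unit vector.

*Part (a).* Suppose $\{x^{(m)}\}$ and $\{\tilde x^{(m)}\}$ give the same observations, and let $\mathcal V$ be the union of their supports. If $q$ attains $\kappa_*$, Lemma 1 gives $\mathbb E_q\omega_{\mathcal V}\ge1-(2K-1)\kappa_*>0$. Hence $A_{\mathcal V}^{(m)}$ is injective for some $m$. For this $m$ we have $x^{(m)}=\tilde x^{(m)}$, so the supports agree.

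Sharpness follows from the classical single vector example (cf. [4]). Let $M=1$, and let the $2K$ columns form a centered regular simplex. Then $\kappa_*=1/(2K-1)$, and the sum of the first $K$ columns is minus the sum of the others.

*Part (b).* Put $h=\lfloor(K-1)/2\rfloor$, so that $h^2\|f\|_2^2\ge3$. Fill an $h\times h$ matrix $B$ row by row with the numbers $f(n/h^2)$, $n=1,\dots,h^2$. By monotonicity,
$$\|B\|_F^2\ge h^2\|f\|_2^2-1\ge2.$$

Let $R_i$ be the squared norm of row $i$. Clearly $\|B\|^2\ge R_1$. Every entry of row $i$ is at least every entry of row $i+1$, so we also have $\|B\|^2\ge\|B\mathbf 1\|^2/h\ge\sum_{i\ge2}R_i$. Together these give $\|B\|^2\ge\|B\|_F^2/2\ge1$.

The non-negative matrix
$$W=\frac1{\|B\|}\begin{bmatrix}0&B\\B^*&0\end{bmatrix}$$
has largest eigenvalue $1$, with a non-negative eigenvector $\zeta$. Hence $I-W$ is the Gram matrix of unit vectors $b_1,\dots,b_{2h}$ satisfying $\sum_l\zeta_lb_l=0$.

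Choose orthonormal vectors $d,\tilde d$ orthogonal to all the $b_l$. With $\epsilon=f(1)/2$, define the unit vectors
$$u_l=\sqrt{1-\epsilon^2}\,b_l+\epsilon\,\frac{d-\tilde d}{\sqrt2},$$
and scale $\zeta$ so that $\sum_l\zeta_lu_l=d-\tilde d$. For $l\ne l'$,
$$|u_l^*u_{l'}|=|\epsilon^2-(1-\epsilon^2)W_{ll'}|\le\max\{W_{ll'},f(1)\}.$$
There are $H=h(2h-1)\ge h^2$ unordered pairs $\{l,l'\}$. The $n$-th largest of these $H$ values is therefore at most $f(n/H)$. All inner products between distinct columns involving $d$ or $\tilde d$ have modulus at most $f(1)$.

Let $\zeta_{\max}=\max_l\zeta_l$ and
$$c_l^{\pm}=\pm\zeta_l/2+\mathrm i\sqrt{\zeta_{\max}^2-\zeta_l^2/4}.$$
All these numbers have modulus $\zeta_{\max}$, and
$$\sum_lc_l^+u_l+\tilde d=\sum_lc_l^-u_l+d.\tag{16}$$

Form $M=(2h)!$ matrices by listing $u_1,\dots,u_{2h}$ in every order, followed by $d$ and $\tilde d$. Permute the coefficients in (16) in the same way. Each pair of positions among the first $2h$ receives each of the $H$ pairs of vectors exactly $M/H$ times. Its $r$-th largest incoherence is thus at most $f(\lceil rH/M\rceil/H)\le f(r/M)$, so the matrices obey $f$.

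The two sides of (16) give equal observations from different supports of size $2h+1$, with amplitudes independent of $m$. If $K=2h+2$, append a unit column orthogonal to all the others, with coefficient $1$ in both signals. ∎
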